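# Technical Note—Rate-Optimal Sequential Sampling for Linear Belief Models on Arbitrary Design Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Ryzhov (2023) found the static allocation on the unit sphere that makes the probability of a false comparison in linear regression decay fastest. Their allocation requires the unknown regression vector. We treat the sequential problem, in which this vector must be learned, on an arbitrary compact design space. We determine the exact minimax error exponent over all adaptive policies and attain it with an algorithm that needs neither the budget nor the noise level. At every regression vector, the algorithm's sampling cost exceeds that of the static oracle by at most the cost of an E-optimal design, and this term is sharp. A variant attains the full oracle rate under an explicit condition. On every ellipsoid, for small tolerances, ordinary least squares under our sampling rule has a strictly larger exponent than under the oracle allocation, at every regression vector.

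**Keywords:** sequential design • linear regression • large deviations • fixed-budget identification

## 1. Introduction

An experimenter chooses covariates $x$ from a compact set $\mathcal X$ that spans $\mathbb R^d$, $d\ge2$, and observes

$$y=\beta^\top x+\varepsilon, \tag{1}$$

where $\beta\neq0$ is unknown and the residuals are independent $\mathcal N(0,\sigma^2)$. An estimate of $\beta$ is then used to compare pairs of solutions. A pair whose difference is the unit vector $v$ is ordered by the sign of $\beta^\top v$. Given a tolerance $\delta\in(0,1)$, an error occurs if the estimate gets this sign wrong for some $v$ with $\beta^\top v\ge\delta\|\beta\|$.

Zhou and Ryzhov (2023) introduced this criterion, building on the large deviations approach of Glynn and Juneja (2004). Their main result is a closed-form static allocation that maximizes the error exponent of least squares when $\mathcal X$ is the unit sphere. We call this exponent the *oracle rate*, because the allocation depends on $\beta$. They also propose a plug-in procedure, which they evaluate numerically, and a rescaling of the allocation for other design spaces. They do not establish what exponent is attainable without knowledge of $\beta$.

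Work on finitely many alternatives shows that this gap can be serious. Li and Wan (2026) prove that tracking the oracle allocation can force the error exponent to be zero. Extending Degenne (2023), Goldberger (2026) shows that with $k\ge3$ alternatives every policy falls short of the oracle rate on some instance, by a factor of at least $1+(\log k)/8$. On the positive side, Imbens et al. (2025) construct adaptive designs that dominate uniform sampling. Komiyama et al. (2022) characterize minimax exponents as limits of multistage games, which they do not solve explicitly. For linear models, Jedra and Proutière (2020) study the selection of a near-best action on the sphere, and Maiti et al. (2026) study it on general compact sets. Both papers give sample complexities up to constant or logarithmic factors.

This note obtains sharp constants for the criterion of Zhou and Ryzhov on every design space. Say that a policy has rate $\Gamma(\beta)$ if its error probability decays like $\exp\{-n\Gamma(\beta)\|\beta\|^2/2\sigma^2\}$. Write $R^*(\beta)$ for the oracle rate on $\mathcal X$, and let

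$$\mathcal D=\{D\succeq0:\ x^\top Dx\le1\text{ for all }x\in\mathcal X\}$$

describe the centered ellipsoids, possibly degenerate, that contain $\mathcal X$. Our results are as follows.

1. For every $\mathcal X$ and $\delta$, the largest value of $\inf_\beta\Gamma(\beta)$ over all adaptive policies is the number $c^*$ given by
$$\frac1{c^*}=\max_{D\in\mathcal D}\frac{\operatorname{tr}D-(1-\delta^2)\lambda_{\min}(D)}{\delta^2} \tag{2}$$
(Theorems 1 and 2).
2. The algorithm that attains $c^*$ also satisfies $1/\Gamma(\beta)\le1/R^*(\beta)+\max_{\mathcal D}\operatorname{tr}D$ at every $\beta$ (Theorem 2). The first term on the right is of order $\delta^{-2}$. The second does not depend on $\delta$, and its coefficient cannot be reduced.
3. For small $\delta$, a variant has rate at least $(1-\delta^2)R^*(\beta)$ everywhere, and this factor is sharp. Its rate is at least $R^*(\beta)$ wherever the oracle improves on the E-optimal guarantee by a factor of $1/(1-\delta^2)$ (Theorem 3).
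4. On ellipsoids, the first two guarantees hold for ordinary least squares, and $\Gamma(\beta)>R^*(\beta)$ at every $\beta$ when $\delta$ is small (Theorem 4). Thus the rate of Zhou and Ryzhov is exceeded for their own design space, estimator and error event.

The allocation is driven by a stochastic gradient iterate, which reacts to new data faster than least squares does. Several ingredients are classical. The duality between designs and enclosing ellipsoids is standard (Pukelsheim 2006), and our upper bound on rates uses a change of measure of the kind in Komiyama et al. (2022) and Degenne (2023). The iterate is a dual averaging form (Nesterov 2009) of the least-mean-squares filter. Lemma 2 is an exponential version of the energy inequality behind that filter's $H^\infty$ optimality (Hassibi et al. 1996). Averaging the iterates follows Polyak and Juditsky (1992).

## 2. Large Deviations on a General Design Space

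Throughout, let
$$\theta=\arcsin\delta,\qquad \kappa=\frac{1-\delta^2}{\delta^2},\qquad \rho=\max_{x\in\mathcal X}\|x\|.$$
We write $\|z\|_A^2=z^\top Az$ and, for a unit vector $u$, $\Pi_u=I-uu^\top$.

### 2.1. Error Rates and the Cost of Information

The set of erroneous estimates is
$$\mathcal E(\beta)=\{b:\ b^\top v\le0\text{ for some unit }v\text{ with }\beta^\top v\ge\delta\|\beta\|\}.$$
The admissible $v$ are those within angle $\pi/2-\theta$ of $\beta$. Hence $\mathcal E(\beta)$ consists of $0$ and all $b$ with $\angle(b,\beta)\ge\theta$.

A *policy* chooses $x_1,\dots,x_n\in\mathcal X$ sequentially and returns an estimate $\hat b_n$. It may randomize, and it may depend on $n$ and $\sigma$, but not on $\beta$. Its rate is
$$\Gamma(\beta)=\liminf_{n\to\infty}\ -\frac{2\sigma^2}{n\|\beta\|^2}\log\mathbb P_\beta\big(\hat b_n\in\mathcal E(\beta)\big).$$

Let $\mathcal A=\operatorname{conv}\{xx^\top:x\in\mathcal X\}$ be the set of information matrices of designs. Both $\mathcal A$ and $\mathcal D$ are compact and convex. For $B\succeq0$, define
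$$N(B)=\max_{D\in\mathcal D}\operatorname{tr}(DB).$$
The function $N$ is monotone, subadditive and positively homogeneous. Since $I/\rho^2\in\mathcal D$, we have $N(B)\ge\operatorname{tr}(B)/\rho^2$. The following standard fact identifies $N(B)$ as the sampling effort needed to collect information $B$.

**Lemma 1.** *For $B\succ0$, the largest $r$ such that $A\succeq rB$ for some $A\in\mathcal A$ is $1/N(B)$.*

**Proof.** The largest $r$ is $\max_{A\in\mathcal A}\min_D\operatorname{tr}(DA)$, where $D\succeq0$ and $\operatorname{tr}(DB)=1$. By the minimax theorem, it equals $\min_D\max_{x\in\mathcal X}x^\top Dx$. Rescaling $D$ gives $1/N(B)$. Q.E.D.

In particular, $1/N(I)$ is the smallest eigenvalue of an E-optimal design. The information matrices we will aim for, and their attainable scales, are
$$B_u=I+\kappa\Pi_u=uu^\top+\delta^{-2}\Pi_u,\qquad c(u)=1/N(B_u).$$
Because $\operatorname{tr}(DB_u)=\delta^{-2}\operatorname{tr}D-\kappa u^\top Du$, the constant in (2) is $c^*=\min_{\|u\|=1}c(u)$.

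### 2.2. The Oracle Allocation

Let $\|\beta\|=1$. Zhou and Ryzhov (2023, Section 2) show that least squares, under a deterministic design whose average information matrix tends to $A\succ0$, has rate
$$R(A,\beta)=\min_{\|v\|=1,\ \beta^\top v\ge\delta}\frac{(\beta^\top v)^2}{v^\top A^{-1}v}.$$
The oracle rate $R^*(\beta)$ is the supremum of $R(A,\beta)$ over nonsingular $A\in\mathcal A$. For other $\beta$, we set $R^*(\beta)=R^*(\beta/\|\beta\|)$. Note that $\min_\beta R(A,\beta)=\delta^2\lambda_{\min}(A)$, so the best worst-case rate of least squares under a fixed design is $\delta^2/N(I)$.

We first extend their solution to every $\mathcal X$, with no restriction on the eigenvectors of $A$. For $s\in(0,1)$ and $\tau=s/(1-\delta^2)$, let
$$F_s=\frac{\beta\beta^\top}{1-s}+\frac\kappa s\,\Pi_\beta,\qquad\text{so that}\qquad F_s^{-1}=(1-\tau)\beta\beta^\top+\tau\delta^2I.$$

**Proposition 1.** *For $\|\beta\|=1$,*
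$$\frac1{R^*(\beta)}=\min_{0<s<1}N(F_s)=\max_{D\in\mathcal D}\Big(\sqrt{\beta^\top D\beta}+\sqrt{\kappa\operatorname{tr}(D\Pi_\beta)}\Big)^2. \tag{3}$$

**Proof.** We use the S-lemma (Pólik and Terlaky 2007). It states that if $G$ and $G'$ are symmetric and $v^\top Gv>0$ for some $v$, then $v^\top Gv\ge0$ implies $v^\top G'v\ge0$ for all $v$ if and only if $G'\succeq\tau G$ for some $\tau\ge0$.

Take $G=\beta\beta^\top-\delta^2I$ and $G'=\beta\beta^\top-rA^{-1}$ with $r>0$. Then $R(A,\beta)\ge r$ if and only if $rA^{-1}\preceq(1-\tau)\beta\beta^\top+\tau\delta^2I$ for some $\tau\ge0$. The right side must be positive definite, which forces $s=\tau(1-\delta^2)\in(0,1)$. The condition therefore reads $A\succeq rF_s$, and Lemma 1 gives the first equality. The minimum is attained because $N(F_s)$ is continuous and diverges at both endpoints.

The function $\operatorname{tr}(DF_s)$ is convex in $s$ and linear in $D$, and $\mathcal D$ is compact. The minimax theorem and the identity $\inf_s\{p/(1-s)+q/s\}=(\sqrt p+\sqrt q)^2$ give the second equality. Q.E.D.

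On the unit sphere, the maximum in (3) is attained at $D=I$. This gives $1/R^*=(1+\sqrt{\kappa(d-1)})^2$, the value of the allocation of Zhou and Ryzhov.

### 2.3. An Upper Bound for All Policies

**Theorem 1.** *Every policy satisfies $\inf_{\beta\ne0}\Gamma(\beta)\le c^*$. If $\mathcal X$ is the unit sphere, every policy also satisfies $\inf_{\|\beta\|=1}\Gamma(\beta)\le\delta^2/(d-1)$.*

**Proof.** Fix $D\in\mathcal D$, with eigenvalues $D_1\le\dots\le D_d$ and orthonormal eigenvectors $e_1,\dots,e_d$. Put $\mu=e_1\cos\theta$. Let $A_n=n^{-1}\sum_ix_ix_i^\top$, and let $g_n$ be the direction of $\hat b_n$, with $g_n=e_1$ if $\hat b_n=0$.

The pair $(A_n,g_n)$ lies in a compact set. Hence there is a point $(A,g)$, with $A\in\mathcal A$, such that each of its neighborhoods $O$ has $\limsup_n\mathbb P_\mu((A_n,g_n)\in O)>0$. We claim that
$$\Gamma(\beta)\|\beta\|^2\le\|\beta-\mu\|_A^2\qquad\text{whenever }\angle(\beta,g)>\theta. \tag{4}$$

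Given $\eta>0$, choose $O$ so small that $(A_n,g_n)\in O$ implies both $\hat b_n\in\mathcal E(\beta)$ and $\|\beta-\mu\|_{A_n}^2\le\|\beta-\mu\|_A^2+\eta$. The log-likelihood ratio is
$$\log\frac{d\mathbb P_\beta}{d\mathbb P_\mu}=\frac1{\sigma^2}\sum_{i=1}^n(y_i-\mu^\top x_i)\,x_i^\top(\beta-\mu)-\frac n{2\sigma^2}\|\beta-\mu\|_{A_n}^2.$$
Under $\mathbb P_\mu$, the first term is a martingale sum with variance $O(n)$. It thus exceeds $-n^{2/3}$ with probability tending to one. Along a subsequence, we obtain
$$\mathbb P_\beta(\hat b_n\in\mathcal E(\beta))\ge\exp\Big\{-\frac n{2\sigma^2}\big(\|\beta-\mu\|_A^2+\eta\big)-o(n)\Big\},$$
which proves (4).

Let $j\ge2$ and $\theta<\phi<\pi/2$. The unit vectors $e_1\cos\phi\pm e_j\sin\phi$ are at angle $2\phi$ from each other, so (4) applies to at least one of them. Letting $\phi\downarrow\theta$ gives
$$\inf_{\|\beta\|=1}\Gamma(\beta)\le\delta^2e_j^\top Ae_j,\qquad j=2,\dots,d.$$
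On the sphere $\operatorname{tr}A=1$, and the second assertion follows.

Next, (4) applies to one of $\pm te_1$ for every $t>0$. Letting $t\to\infty$ shows that $\gamma=\inf_{\beta\ne0}\Gamma(\beta)$ is at most $e_1^\top Ae_1$. Therefore
$$1\ge\operatorname{tr}(DA)\ge\gamma\Big(D_1+\delta^{-2}\sum_{j\ge2}D_j\Big).$$
Maximizing over $D$ yields $\gamma\le c^*$. Q.E.D.

## 3. Attaining the Optimal Rate

### 3.1. The Algorithm and Its Guarantee

Let $L=d(d+1)/2+1$. By Lemma 1 and Carathéodory's theorem, for each unit vector $u$ there are points $x_i(u)\in\mathcal X$ and probabilities $p_i(u)$, $i\le L$, such that
$$A(u)=\sum_ip_i(u)\,x_i(u)x_i(u)^\top\succeq c(u)B_u. \tag{5}$$
The set of solutions has a compact graph, so we may fix a measurable choice. For finite $\mathcal X$, a solution is found by a semidefinite program. For ellipsoids, it is explicit (Section 4.1).

**Algorithm 1.** Set $z_1=0$ and $a_k=2\rho^2(k+L)$. In round $k=1,2,\dots$:

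- **Step 1.** Let $u_k=z_k/\|z_k\|$, or a fixed unit vector if $z_k=0$. Put $B_k=B_{u_k}$ and $w_k=k\,c(u_k)$.
- **Step 2.** Take $k+L$ observations at the points $x_i(u_k)$, at least $\lceil kp_i(u_k)\rceil$ of them at the $i$th point. Let $X_k$ have these covariates as its rows, and let $Y_k$ be the vector of responses.
- **Step 3.** Define $z_{k+1}$ by
$$a_{k+1}z_{k+1}=a_kz_k+X_k^\top(Y_k-X_kz_k). \tag{6}$$

If $K\ge1$ rounds are complete after $n$ observations, return the minimizer $\hat b_n$ of
$$Q(b)=\sum_{k\le K}w_k\|b-z_k\|_{B_k}^2.$$
If $K=0$, return $0$.

We write $W=\sum_{k\le K}w_k$ and $V_k=X_k^\top X_k$. By construction,
$$V_k\succeq w_kB_k,\qquad \operatorname{tr}V_k\le a_k/2. \tag{7}$$

**Theorem 2.** *Let $\mathcal X$ be any compact spanning set and let $\delta\in(0,1)$. Define $H=H(\beta)$ by*
$$\frac1H=\min\Big\{\frac1{c^*},\ \frac1{R^*(\beta)}+N(I)\Big\}.$$
*There is a constant $C$, depending only on $d$ and $\rho$, such that Algorithm 1 satisfies*
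$$\mathbb P_\beta\big(\hat b_n\in\mathcal E(\beta)\big)\le\exp\Big\{-\frac{\|\beta\|^2}{2\sigma^2}\big(nH-C\sqrt n\big)+\sqrt n\Big\} \tag{8}$$
*for all $n\ge1$, $\beta\ne0$ and $\sigma>0$. In particular, $\Gamma(\beta)\ge H(\beta)$, and $c^*$ is the exact minimax rate.*

### 3.2. Proof of Theorem 2

The proof has a probabilistic part and a geometric part. The first shows that the cumulative prediction error of the iterates has the tail exponent $1/2\sigma^2$, however the covariates are chosen. Define
$$S_k=\sum_{j\le k}\|z_j-\beta\|_{V_j}^2+a_{k+1}\big(\|z_{k+1}-\beta\|^2-\|\beta\|^2\big),$$
so that $S_0=0$.

**Lemma 2.** *Suppose that each $X_k$ is determined by the earlier rounds, that $\operatorname{tr}V_k\le a_k/2$, and that the iterates follow (6). Then $\mathbb E_\beta\exp(S_k/2\sigma^2)\le2^{k/2}$.*

**Proof.** Write $X=X_k$, $e=z_k-\beta$ and $\xi=Y_k-Xz_k$. The residual vector of the round is $\varepsilon=\xi+Xe$. By (6), $z_{k+1}-\beta$ is the convex combination of $e+X^\top\xi/a_k$ and $-\beta$ with weights $a_k/a_{k+1}$ and $1-a_k/a_{k+1}$. Hence
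$$a_{k+1}\|z_{k+1}-\beta\|^2\le a_k\|e+X^\top\xi/a_k\|^2+(a_{k+1}-a_k)\|\beta\|^2.$$
It follows that
$$S_k-S_{k-1}\le\|Xe\|^2+2\xi^\top Xe+\frac{\|X^\top\xi\|^2}{a_k}=\|\varepsilon\|^2-\xi^\top\Big(I-\frac{XX^\top}{a_k}\Big)\xi.$$
Divide by $2\sigma^2$, exponentiate, and integrate against the density of $\varepsilon$, conditionally on the past. The term $\|\varepsilon\|^2$ cancels against the density. The remaining Gaussian integral in $\xi$ equals
$$\det(I-XX^\top/a_k)^{-1/2}\le(1-\operatorname{tr}V_k/a_k)^{-1/2}\le\sqrt2.$$
Induction on $k$ completes the proof. Q.E.D.

The second part shows that an error requires a large value of $Q(\beta)$, whatever path the iterates take.

**Lemma 3.** *For every $\beta\neq0$, if $\hat b_n\in\mathcal E(\beta)$, then $Q(\beta)\ge W\|\beta\|^2$.*

**Proof.** By scaling, assume $W=1$ and $\|\beta\|=1$. Write $b=\hat b_n$ and $z_k=r_ku_k$. Suppose that $b\in\mathcal E(\beta)$ and $Q(\beta)<1$.

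Since $b$ minimizes $Q$ and $B_k\succeq I$, we have $\|\beta-b\|^2\le Q(\beta)<1$. In particular, $b\ne0$. Choose orthonormal $e_1,e_2$ such that $b=\ell e_1$ and $\beta=e_1\cos\phi+e_2\sin\phi$, where $\ell=\|b\|$ and $\phi=\angle(b,\beta)$. Then
$$0<\ell<2\cos\phi,\qquad \theta\le\phi<\pi/2.$$
Define
$$h=\kappa\sin^2\phi-\cos^2\phi,\qquad m=\cos\phi+\kappa\ell,\qquad t=\frac{\kappa(\ell-\cos\phi)\sin\phi}{m^2+h}.$$
Here $h\ge0$ because $\phi\ge\theta$. Since $m^2+h\ge\kappa\sin^2\phi$ and $|\ell-\cos\phi|<\cos\phi$, we have
$$(m^2+h)t^2\le\kappa\cos^2\phi. \tag{9}$$

Let $q=e_1\cos\phi+mt\,e_2$ and $v=\beta-q$, so that $v\perp b$. The normal equations for $b$ are $\sum_kw_kB_k(z_k-b)=0$. Taking the inner product with $v$ gives
$$\sum_kw_k\big[r_ku_k^\top v+\kappa(u_k^\top v)(u_k^\top b)\big]=0.$$
Add twice this expression to
$$Q(\beta)-1=\sum_kw_k\big[r_k^2-2r_ku_k^\top\beta+\kappa-\kappa(u_k^\top\beta)^2\big],$$
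and use $r_k^2-2r_ku_k^\top q\ge-(u_k^\top q)^2$. The result is
$$Q(\beta)-1\ge\sum_kw_ku_k^\top Gu_k,\qquad G=\kappa I-qq^\top-\kappa\beta\beta^\top+\kappa(vb^\top+bv^\top).$$

The matrix $G$ equals $\kappa I$ on the orthogonal complement of $e_1,e_2$. On their span, its entries are
$$G_{11}=h,\qquad G_{12}=\kappa(\ell-\cos\phi)\sin\phi-m^2t=ht,\qquad G_{22}=\kappa\cos^2\phi-m^2t^2.$$
By (9), $G_{22}\ge ht^2$. Thus $G\succeq0$ and $Q(\beta)\ge1$, a contradiction. Q.E.D.

The total weight $W$ is small when the iterates point in directions that are expensive to sample. If these directions are far from $\beta$, however, visiting them increases $Q(\beta)$. The next result balances the two effects.

**Proposition 2.** *Suppose that $\alpha_0,\alpha_1\ge0$ satisfy*
$$\frac1{c(u)}\le\alpha_0+\alpha_1\frac{\sin^2\angle(u,\beta)}{\delta^2}\qquad\text{for all unit }u. \tag{10}$$
*Then (8) holds with $H=1/(\alpha_0+\alpha_1)$.*

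**Proof.** Since $B_k\succeq\delta^{-2}\Pi_{u_k}$ and $\Pi_{u_k}z_k=0$, we have
$$\|\beta-z_k\|_{B_k}^2\ge\delta^{-2}\|\beta\|^2\sin^2\angle(u_k,\beta).$$
Multiplying (10) at $u=u_k$ by $w_k$ and summing gives
$$\frac{K(K+1)}2\le\alpha_0W+\alpha_1\frac{Q(\beta)}{\|\beta\|^2}. \tag{11}$$
By Lemma 3, an error therefore implies $Q(\beta)\ge H\|\beta\|^2K(K+1)/2$. By (7), $Q(\beta)\le S_K+a_{K+1}\|\beta\|^2$. Lemma 2 and Markov's inequality now bound the error probability by
$$2^{K/2}\exp\Big\{-\frac{\|\beta\|^2}{2\sigma^2}\Big(H\frac{K(K+1)}2-a_{K+1}\Big)\Big\}.$$
This bound is trivially valid when $K=0$.

Finally, $K\le\sqrt{2n}$ and $K(K+1)/2\ge n-(K+1)(L+1)$. Also, (10) at $u=\beta/\|\beta\|$ gives $H\le c(u)\le\rho^2$. These facts yield (8). Q.E.D.

**Proof of Theorem 2.** The pair $(\alpha_0,\alpha_1)=(1/c^*,0)$ satisfies (10). Together with Theorem 1, this shows that $c^*$ is the minimax rate.

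For the second bound, take $\|\beta\|=1$. Let $s$ attain the minimum in (3), let $\tau=s/(1-\delta^2)$, and put
$$f(u)=\tau+(1-\tau)_+\frac{\sin^2\angle(u,\beta)}{\delta^2}.$$
A unit vector $v\perp u$ has $(v^\top\beta)^2\le\sin^2\angle(u,\beta)$, and hence $v^\top F_s^{-1}v\le\delta^2f(u)$. Thus the squared operator norm of $F_s^{-1/2}\Pi_u$ is at most $\delta^2f(u)$, which is equivalent to
$$\Pi_u\preceq\delta^2f(u)F_s. \tag{12}$$
Since $N$ is monotone and subadditive,
$$\frac1{c(u)}=N(I+\kappa\Pi_u)\le N(I)+\frac{(1-\delta^2)f(u)}{R^*(\beta)}.$$
This has the form (10), with
$$\alpha_0+\alpha_1=N(I)+\frac{(1-\delta^2)\max\{1,\tau\}}{R^*(\beta)}\le N(I)+\frac1{R^*(\beta)}.$$
Proposition 2 completes the proof. Q.E.D.

### 3.3. Matching the Oracle

For $\delta^2\le1/2$, the requirement (5) can be relaxed.

**Algorithm 2.** Let $\bar c(u)$ be the largest $c$ for which some $A\in\mathcal A$ satisfies both
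$$A\succeq cI\qquad\text{and}\qquad A\succeq c\,\delta^{-2}\Pi_u.$$
Let $A(u)$ be a design that attains it. Run Algorithm 1 with these designs, with $w_k=k\,\bar c(u_k)$, and with $B_k=A(u_k)/\bar c(u_k)$. Return a leading unit eigenvector $e$ of
$$U=W^{-1}\sum_{k\le K}w_ku_ku_k^\top.$$
If the set $\Omega=\{b:Q(b)<W\|b\|^2\}$ is nonempty, choose the sign of $e$ so that $e^\top b>0$ for some $b\in\Omega$.

**Theorem 3.** *Let $\delta^2\le1/2$. Algorithm 2 satisfies all the conclusions of Theorem 2. Moreover, at every $\beta$ with $R^*(\beta)N(I)\le1/4$,*
$$\Gamma(\beta)\ge(1-\delta^2)R^*(\beta).$$
*If in addition $R^*(\beta)N(I)\ge\delta^2/(1-\delta^2)$, then $\Gamma(\beta)\ge R^*(\beta)$.*

Taking $D=I/\rho^2$ in (3) gives $1/R^*(\beta)\ge\kappa(d-1)/\rho^2$. Thus the condition $R^*(\beta)N(I)\le1/4$ holds at all $\beta$ once $\kappa\ge4\rho^2N(I)/(d-1)$.

**Proof.** We first establish the conclusion of Lemma 3 for the new estimate. Let $b\in\Omega$. Then $b\ne0$, and we let $g$ be its direction. Since $B_k\succeq\delta^{-2}\Pi_{u_k}$, we have $Q(b)\ge\delta^{-2}W\|b\|^2(1-g^\top Ug)$. Hence
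$$g^\top Ug>1-\delta^2\ge1/2.$$
The matrix $U$ has trace one. Its largest eigenvalue $\nu$ therefore lies in $(1/2,1]$, and the others are at most $1-\nu$. With $t=(e^\top g)^2$,
$$1-\delta^2<\nu t+(1-\nu)(1-t)=\tfrac12+(2\nu-1)\big(t-\tfrac12\big),$$
which forces $t>1-\delta^2$.

So $\Omega$ lies in the union of the two disjoint open cones of half-angle $\theta$ about $\pm e$. Since $B_k\succeq I$, the function $Q(b)-W\|b\|^2$ is convex, and so is $\Omega$. Consequently, $\Omega$ lies in a single cone, which by the choice of sign is the one about $e$. An error thus implies $\beta\notin\Omega$, that is, $Q(\beta)\ge W\|\beta\|^2$.

The proof of Proposition 2 now applies with $\bar c$ in place of $c$. Because $\bar c\ge c$, the conclusions of Theorem 2 follow.

Next, let $\|\beta\|=1$, write $R^*=R^*(\beta)$, and define $s,\tau,f$ as in the proof of Theorem 2. For $s<s'<1$,
$$F_{s'}=\frac s{s'}F_s+\frac{s'-s}{s'(1-s)(1-s')}\,\beta\beta^\top.$$
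Apply $N$, and use $N(F_{s'})\ge N(F_s)=1/R^*$ and $N(\beta\beta^\top)\le N(I)$. This gives $(1-s)(1-s')\le R^*N(I)\le1/4$. Letting $s'\downarrow s$, we obtain $1-s\le s\le\tau$.

The eigenvalues of $F_s^{-1}$ are $1-s$ and $\tau\delta^2$, so $I\preceq\tau F_s\preceq f(u)F_s$. By Lemma 1, some $A\in\mathcal A$ satisfies $A\succeq R^*F_s$. In view of (12), this $A$ shows that $1/\bar c(u)\le f(u)/R^*$. Proposition 2 then gives
$$\Gamma(\beta)\ge\frac{R^*}{\max\{1,\tau\}}\ge(1-\delta^2)R^*.$$

Finally, if $\tau>1$, then $F_s^{-1}\preceq\tau\delta^2I\prec I/\kappa$, so that $R^*N(I)<1/\kappa$. The additional hypothesis therefore forces $\tau\le1$. Q.E.D.

## 4. Least Squares Implementation and Examples

Section 4.1 shows that no special estimator is needed on an ellipsoid. Section 4.2 evaluates the rates in three cases and shows that our constants are sharp.

### 4.1. Ordinary Least Squares on Ellipsoids

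Let $\mathcal X=\{x:x^\top D_0x=1\}$ with $D_0\succ0$. Then $\mathcal D=\{D:0\preceq D\preceq D_0\}$ and $N(B)=\operatorname{tr}(D_0B)$. Extend $\zeta_1=u$ to an orthonormal basis $\zeta_1,\dots,\zeta_d$, and put $m_i=\zeta_i^\top D_0\zeta_i$. The design
$$x_i(u)=\frac{\zeta_i}{\sqrt{m_i}},\qquad p_1(u)=c(u)m_1,\qquad p_i(u)=\frac{c(u)m_i}{\delta^2}\quad(i\ge2) \tag{13}$$
satisfies (5) with equality.

**Theorem 4.** *Sample by Algorithm 1 with the designs (13), and return the ordinary least squares estimator $b_n$ based on all $n$ observations. This policy has $\Gamma(\beta)\ge H(\beta)$ for every $\beta\ne0$ and $\delta\in(0,1)$. Furthermore, there is $\delta_0>0$, depending only on $D_0$, such that $\Gamma(\beta)>R^*(\beta)$ for every $\beta\ne0$ whenever $\delta<\delta_0$.*

**Proof.** Rescaling $\beta$ and $\sigma$ together, assume $\|\beta\|=1$. Let $(\alpha_0,\alpha_1)$ satisfy (10), and put $\gamma=1/(\alpha_0+\alpha_1)$. We show that $\Gamma(\beta)\ge\gamma$, which gives the first assertion.

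Regard the observations after round $K$ as a shortened round $J=K+1$, and apply (6) to it as well. Lemma 2 covers this round. Let $E_k=V_k-w_kB_k$ for $k\le K$, and let $E_J=V_J$. Equality in (5) implies that $\operatorname{tr}E_k\le L\rho^2$ for $k\le K$. Thus
$$0\preceq E_k\preceq V_k,\qquad \sum_{k\le J}\operatorname{tr}E_k=O(\sqrt n).$$
The matrix $V=\sum_{k\le J}V_k$ satisfies $V\succeq WI$, where $W\ge c^*K(K+1)/2$ is of order $n$. Summing (6) and using the normal equations for $b_n$ and $\hat b_n$ gives
$$V(b_n-\hat b_n)=a_{J+1}z_{J+1}+\sum_{k\le J}E_k(z_k-\hat b_n). \tag{14}$$

Fix $\eta\in(0,1)$, and consider the event
$$\mathcal G=\big\{S_J+a_{J+1}\le(1-\eta)\gamma K(K+1)/2\big\}.$$
By Lemma 2, its complement has probability at most $\exp\{-(1-\eta)\gamma n/2\sigma^2+O(\sqrt n)\}$. Since $\eta$ is arbitrary, it suffices to show that $b_n\notin\mathcal E(\beta)$ on $\mathcal G$ for large $n$. All the following estimates are uniform on $\mathcal G$.

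We have $Q(\beta)\le S_J+a_{J+1}$. Combining this with (11) and $\alpha_0>0$ gives $Q(\beta)\le(1-\eta)W$. Hence $\|\hat b_n-\beta\|^2\le1-\eta$, and so $\|\hat b_n\|\ge\eta/2$.

Next, $a_{J+1}\|z_{J+1}-\beta\|^2=O(n)$ and $a_{J+1}=O(\sqrt n)$, so $a_{J+1}\|z_{J+1}\|=O(n^{3/4})$. By the Cauchy–Schwarz inequality,
$$\Big\|\sum_kE_k(z_k-\beta)\Big\|\le\Big(\sum_k\operatorname{tr}E_k\Big)^{1/2}\Big(\sum_k\|z_k-\beta\|_{V_k}^2\Big)^{1/2}=O(n^{3/4}).$$
Also $\|\sum_kE_k(\hat b_n-\beta)\|=O(\sqrt n)$. It follows from (14) that $\|b_n-\hat b_n\|=O(n^{-1/4})$. For large $n$, we therefore have $b_n\ne0$ and $\angle(b_n,\hat b_n)=O(n^{-1/4})$.

Suppose that $b_n\in\mathcal E(\beta)$. Apply to $\beta$ the plane rotation that takes the direction of $b_n$ to that of $\hat b_n$. This produces a unit vector $\beta'$ with $\|\beta'-\beta\|=O(n^{-1/4})$ and $\hat b_n\in\mathcal E(\beta')$. By Lemma 3, the triangle inequality and $B_k\preceq\delta^{-2}I$,
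$$1\le\sqrt{Q(\beta')/W}\le\sqrt{1-\eta}+\|\beta'-\beta\|/\delta.$$
This is impossible for large $n$, which proves that $\Gamma(\beta)\ge\gamma$.

For the second assertion, let $m=\beta^\top D_0\beta$, $\ell=\|\Pi_\beta D_0\beta\|$ and $\psi=\angle(u,\beta)$. Then
$$u^\top D_0u\ge m\cos^2\psi-2\ell\sin\psi\ge m-\ell\delta-(m+\ell/\delta)\sin^2\psi.$$
Since $1/c(u)=(1+\kappa)\operatorname{tr}D_0-\kappa u^\top D_0u$, condition (10) holds with
$$\alpha_0=(1+\kappa)\operatorname{tr}D_0-\kappa m+\kappa\ell\delta,\qquad \alpha_1=\kappa(m\delta^2+\ell\delta).$$
The maximum in (3) is attained at $D_0$. Using $\kappa\delta^2\le1$, we find
$$\alpha_0+\alpha_1-\frac1{R^*(\beta)}\le\operatorname{tr}D_0-2\sqrt\kappa\,\Big(\sqrt{m(\operatorname{tr}D_0-m)}-\ell\Big).$$
Now
$$\ell^2=\beta^\top D_0^2\beta-m^2\le m(\lambda_{\max}(D_0)-m)<m(\operatorname{tr}D_0-m).$$
By compactness, $\sqrt{m(\operatorname{tr}D_0-m)}-\ell$ has a positive minimum over unit $\beta$. Since $\kappa\to\infty$ as $\delta\to0$, we have $\alpha_0+\alpha_1<1/R^*(\beta)$ for all $\beta$ when $\delta$ is small. Q.E.D.

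### 4.2. Examples and Sharpness

**A finite design space.** Let $d=2$, and let $\mathcal X$ consist of the $m\ge2$ unit vectors at angles $\pi j/m$, $j=1,\dots,m$. A matrix $D\succeq0$ with eigenvalues $p\pm q$, where $0\le q\le p$, has $x_j^\top Dx_j=p+q\cos(2\pi j/m-\alpha)$ for some $\alpha$. It can be rotated into $\mathcal D$ exactly when $p+q\cos(\pi/m)\le1$. Thus (2) is a linear program in $(p,q)$, and evaluating its vertices gives
$$c^*=\frac{\delta^2}{1+\max\{\delta^2,\tan^2(\pi/2m)\}}.$$
With three design points and $\delta^2\le1/3$, the minimax rate is $3\delta^2/4$. Least squares under a fixed design can guarantee only $\delta^2/2$.

**Boxes.** Let $\mathcal X=\prod_i[-h_i,h_i]$. Averaging over the vertices shows that each $D\in\mathcal D$ has $\sum_ih_i^2D_{ii}\le1$. Hence $\operatorname{tr}D\le1/\min_ih_i^2$, and a diagonal matrix of rank one attains this bound. Therefore $c^*=\delta^2\min_ih_i^2$, and a fixed E-optimal design is already minimax.

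Rescaling the spherical allocation can be far from optimal here. On $[-1,1]^d$, take $\beta$ to be a coordinate vector and use the coordinate basis. The rescaled allocation then keeps its spherical rate, which is below $c^*$ by a factor of more than $(1-\delta^2)(d-1)$.

**The sphere.** With $D_0=I$, the design (13) gives the direction $u$ a proportion $p_1=c^*=\delta^2/(d-1+\delta^2)$. This is of order $\delta^2$, whereas the oracle gives $\beta$ a proportion of order $\delta$. Comparison with (3) shows that $c^*>R^*$ exactly when $\delta^2<4/(d+3)$. For $d=5$ and $\delta=0.1$, the reciprocal rate of least squares is $500$ under equal allocation to an orthonormal basis, about $436.8$ under the oracle allocation, and at most $401$ under Algorithm 1.

**Sharpness.** On the sphere, $N(I)=d$. By Theorem 1 and (3), every policy satisfies
$$\sup_{\|\beta\|=1}\Big(\frac1{\Gamma(\beta)}-\frac1{R^*(\beta)}\Big)\ge d-2-2\sqrt{\kappa(d-1)}$$
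and
$$\inf_{\|\beta\|=1}\frac{\Gamma(\beta)}{R^*(\beta)}\le\frac{\delta^2\big(1+\sqrt{\kappa(d-1)}\big)^2}{d-1}.$$
For fixed $\delta$ and $d\to\infty$, the right sides are $(1-o(1))N(I)$ and $1-\delta^2+o(1)$. Thus, for every $\delta$, the term $N(I)$ in Theorem 2 cannot be multiplied by any constant smaller than one. When $\delta^2<1/5$, these examples satisfy $R^*N(I)\le1/4$ for large $d$, so the factor $1-\delta^2$ in Theorem 3 cannot be increased either. Both conclusions hold even for policies that know $\|\beta\|=1$.

## 5. Conclusion

For the error criterion of Zhou and Ryzhov (2023), the minimax exponent of sequential sampling on any compact design space is given by the enclosing-ellipsoid formula (2). One algorithm attains it and, at each regression vector, comes within a sharp additive term of the static oracle's sampling cost. On ellipsoids with a small tolerance, it strictly exceeds the oracle rate while retaining ordinary least squares.

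Our results concern exponents, and the remainder in (8) may matter at moderate budgets. Two questions remain open: whether the factor $1-\delta^2$ is attainable without the condition $R^*(\beta)N(I)\le1/4$, and whether ordinary least squares can attain $c^*$ on every design space.

## References

Degenne R (2023) On the existence of a complexity in fixed budget bandit identification. *Proc. 36th Conf. Learn. Theory*. arXiv:2303.09468.

Glynn PW, Juneja S (2004) A large deviations perspective on ordinal optimization. *Proc. Winter Simulation Conf.*, 577–585.

Goldberger M (2026) Fundamental limitations of fixed-budget best-arm identification. Preprint, arXiv:2607.11635.

Hassibi B, Sayed AH, Kailath T (1996) $H^\infty$ optimality of the LMS algorithm. *IEEE Trans. Signal Processing* 44(2):267–280.

Imbens G, Qin C, Wager S (2025) Admissibility of completely randomized trials: A large-deviation approach. Preprint, arXiv:2506.05329.

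Jedra Y, Proutière A (2020) Optimal best-arm identification in linear bandits. *Adv. Neural Inform. Processing Systems* 33. arXiv:2006.16073.

Komiyama J, Tsuchiya T, Honda J (2022) Minimax optimal algorithms for fixed-budget best arm identification. *Adv. Neural Inform. Processing Systems* 35. arXiv:2206.04646.

Li Z, Wan Y (2026) Large deviations in ranking and selection: Limits and value of targeting rate-optimal sample allocations. Preprint, arXiv:2611.41669.

Maiti A, Xu Y, Jamieson K (2026) On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663.

Nesterov Y (2009) Primal-dual subgradient methods for convex problems. *Math. Programming* 120(1):221–259.

Pólik I, Terlaky T (2007) A survey of the S-lemma. *SIAM Rev.* 49(3):371–418.

Polyak BT, Juditsky AB (1992) Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30(4):838–855.

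Pukelsheim F (2006) *Optimal Design of Experiments* (SIAM, Philadelphia).

Zhou J, Ryzhov IO (2023) Technical note—A new rate-optimal sampling allocation for linear belief models. *Oper. Res.*, Articles in Advance. https://doi.org/10.1287/opre.2022.2337.
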